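# Validity for Free

Claude

*Autonomous unpublished manuscript*

### The limit law of bounded low-rank worlds under sparse passive data

**Abstract.** Nickel (2024) argues that no estimator can validate a model of a rank-$k$ world unless every node of the sample graph lies in its $k$-core. The argument takes possible worlds to be uniformly distributed and lets their labels grow without bound. This paper shows that the conclusion cannot be extended to bounded labels such as ratings. I consider $n\times n$ worlds of rank at most $k$ with labels in $[c-1,c+1]$, and sample graphs with empty $(d+1)$-core, where $k\to\infty$, $n\ge k^2$ and $d\log n\le k^{1/4}$. The observed labels are arbitrary and are matched to a tolerance of at least $1/n$. In this regime, the entries of a uniformly random possible world converge to a three-point law that does not depend on the data: $60.2\%$ are close to $c$, and $19.9\%$ are close to each of $c\pm0.7153$. Consequently, the squared risk of every bounded model of rank $o(k)$ is known to any fixed accuracy with probability $1-e^{-\Omega(nk)}$, although the $k$-core is empty. The same holds with exact matching for suitable labels within $1/n$ of any given ones. The proof also determines the $nk$-th root of the volume of the possible worlds, including its constant.

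## 1 Introduction

Data for recommender systems and knowledge bases are usually gathered passively, and most entities appear in them only a few times. Nickel (2024) asked what such data reveal about the risk of a model on the entire domain. In his framework, a low-rank assumption and the observations define a set of *possible worlds*. A setting is *test-valid* if the risk of some model is close to an estimate in most of these worlds. His central claim is negative: if worlds of rank at most $k$ are weighted uniformly and some node lies outside the $k$-core of the sample graph, then every estimate fails for every model.

The argument spreads the uniform distribution over larger and larger balls, so that the risk escapes to infinity. Ratings and probabilities, however, lie in a known interval, and the MovieLens experiment in the same paper imposes this constraint. With bounded labels the uniform distribution is a proper probability measure. The most natural strengthening of the impossibility result is therefore the following.

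> **Research Question 1.** Does test validity under the uniform distribution still require a $k$-core when labels are bounded?

One might expect that it does, since sparse data leave many bounded worlds that differ widely. But validity depends on where the *volume* of these worlds lies. I locate this volume for square systems of large rank, and the answer to the question is no.

> **Theorem 1 (Informal).** Let $k$ be large, let $n\ge k^2$, and let the sample graph have empty $(d+1)$-core with $d\log n\le k^{1/4}$. Draw a bounded $n\times n$ world of rank at most $k$ uniformly from those that fit the data to a tolerance of at least $1/n$. With high probability, its spectrum is nearly flat and nearly all its entries are close to one of three values. These values and their frequencies do not depend on the data.

> **Corollary 1 (Informal).** These settings are test-valid, although their $k$-core is empty. One formula, which uses no test data, gives the squared risk of all bounded models of rank $o(k)$ simultaneously.

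For ratings in $[1,5]$, the three values are $1.57$, $3$ and $4.43$, with frequencies $19.9\%$, $60.2\%$ and $19.9\%$. The uniform distribution was chosen to commit to as little as possible, yet it fixes the histogram of all unobserved ratings.

Sections 2 and 3 set up the problem, and Section 4 presents the results with proof sketches. Sections 5 and 6 cover related work and implications. Complete proofs are in the supplements.

## 2 Passive data and bounded possible worlds

Fix $c\in\mathbb R$ and let $\mathcal Y=[c-1,c+1]$. Every compact interval of positive length takes this form after rescaling. The assumptions are
$$\mathbb A=\{f\in\mathcal Y^{n\times n}:\operatorname{rank}f\le k\}.$$
The data consist of a bipartite *sample graph* $\mathcal S\subseteq[n]\times[n]$ and labels $y\in\mathcal Y^{\mathcal S}$. The $t$-core of $\mathcal S$ is its largest subgraph of minimum degree at least $t$.

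**Definition 1 (Sparse regime).** The data are in the *sparse regime* if, for some integer $d\ge1$, the $(d+1)$-core of $\mathcal S$ is empty and
$$n\ge k^2,\qquad d\log n\le k^{1/4}.$$

Hubs of arbitrary degree are allowed. Any graph grown by linking each new node to at most $d$ earlier nodes has empty $(d+1)$-core, which covers bipartite preferential attachment. I assume the sparse regime throughout. All limits are taken as $k\to\infty$ with $c$ fixed, uniformly in $n,d,\mathcal S$ and $y$.

**Definition 2 (Possible worlds).** For a tolerance $\tau\ge0$, let
$$\mathcal F_\tau(y)=\{f\in\mathbb A:|f_{ij}-y_{ij}|\le\tau\text{ for all }(i,j)\in\mathcal S\}.$$
The *uniform distribution* on this semialgebraic set is its normalized Hausdorff measure, taken in the dimension of the set and in the Frobenius metric.

Nickel's definition uses $\tau=0$, while his experiments fit the data up to a small error. Theorem 1 addresses both cases. I write $\operatorname{Vol}$ for Hausdorff measure of dimension $D=k(2n-k)$, the dimension of $\mathbb A$.

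## 3 Test validity

The target distribution is uniform. The risk of a hypothesis $h$ in a world $f$ is thus
$$L_{fh}=n^{-2}\sum_{i,j}\ell(h_{ij},f_{ij}).$$

**Definition 3 (Test validity; Nickel, 2024).** A setting is $(\epsilon,\delta)$*-test-valid* with estimator $\theta$ if some hypothesis $h$ satisfies
$$\mathbb P_f\big(|\theta(h)-L_{fh}|\le\epsilon\big)\ge1-\delta,$$
where $f$ is drawn from the distribution over possible worlds.

For unbounded labels and a deficient $k$-core, Lemma 2 of Nickel (2024) asserts that this probability is zero for all $h$, $\theta$ and $\epsilon$. His power-law and scaling results rest on that lemma.

To describe bounded worlds, let $\rho$ be the unique solution in $(0,1)$ of
$$\rho=-2(1-\rho)\log(1-\rho),$$
and set $\alpha=(1-\rho)/\rho$ and $m=\rho(1-\rho)$. Numerically, $\rho\approx0.7153$, $\alpha\approx0.3980$ and $m\approx0.2036$. The law
$$\nu=(1-\alpha)\,\delta_0+\tfrac\alpha2\,(\delta_\rho+\delta_{-\rho})$$
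has mean zero and variance $\alpha\rho^2=m$. For a world $f$, let $g=f-c\mathbf 1\mathbf 1^\top$ denote its centered version.

**Definition 4 (Typical worlds).** A world is $\epsilon$*-typical* if

1. the empirical distribution of the entries of $g$ is within Wasserstein-1 distance $\epsilon$ of $\nu$, and
2. $g$ is within Frobenius distance $\epsilon n$ of a matrix of operator norm at most $n/\sqrt k$.

## 4 Test validity under passive data collection with bounded labels

The proof matches an upper and a lower bound on volume. Define
$$\lambda=\log\frac nk,\qquad w=\frac{2\pi e}{\sqrt{2k\lambda}},\qquad \sigma=n\sqrt{\frac mk},\qquad \mathcal V=\Big(\frac{w\sigma}{\sqrt e}\Big)^{nk}.$$
Up to the order of its columns, a matrix of rank $k$ can be written as $f=UV^\top$ with $V=\binom{I_k}{V'}$. In these coordinates,
$$d\operatorname{Vol}=\operatorname{pdet}(f)^{n-k}\,dU\,dV',\tag{1}$$
where $\operatorname{pdet}$ is the product of the $k$ nonzero singular values (Supplement A).

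The two factors in (1) compete. The determinant rewards large entries, but entries near the ends of $\mathcal Y$ leave $U$ and $V'$ less room. The main step is to quantify this loss sharply. Let
$$\varphi(z)=\max\{1-|z|,\tfrac1{20}\},\qquad\Psi(f)=-n^{-2}\sum_{i,j}\log\varphi(g_{ij}).$$

**Lemma 1 (Cost of large entries).** *Let $\mathcal C$ be the set of pairs $(U,V')$ with $V'\in[-1,1]^{(n-k)\times k}$ and $UV^\top\in\mathcal Y^{n\times n}$. Then*
$$\int_{\mathcal C}e^{nk\Psi(UV^\top)}\,dU\,dV'\le w^{nk}e^{o(nk)}.$$

*Proof sketch.* Given $V$, generate a feasible row of $U$ as the endpoint of a martingale. If feasible rows have large volume, the quadratic variation $Q$ has large determinant. Each entry of the resulting row of $f$ is a bounded martingale. Hence $v_j^\top Qv_j$ must occasionally be small, and more so if that entry can approach an end of $\mathcal Y$. The rows $v_j$ of $V$ therefore lie in a few ellipsoids of small volume. See Supplement B. ∎

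**Lemma 2 (Atypical worlds are rare).** *We have $\operatorname{Vol}(\mathbb A)\le\mathcal Ve^{o(nk)}$. For each $\epsilon>0$ there is $\gamma>0$ such that, for large $k$, the worlds in $\mathbb A$ that are not $\epsilon$-typical have volume at most $\mathcal Ve^{-2\gamma nk}$.*

*Proof sketch.* An entry $z$ of $g$ gains at most $z^2/(2m)$ through the determinant, and by Lemma 1 it costs $-\log\varphi(z)$. The cost exceeds the gain except at $z=0$ and $z=\pm\rho$. The full gain also requires a flat spectrum. See Supplement C. ∎

Let $J(f)\le1$ denote the Jacobian of the projection $f\mapsto f|_{\mathcal S}$ on the manifold of rank-$k$ matrices.

**Lemma 3 (Sparse data remove little volume).** *For every $y\in\mathcal Y^{\mathcal S}$, there is a set $\mathcal W\subseteq\mathcal F_{1/n}(y)$ of rank-$k$ matrices with $\operatorname{Vol}(\mathcal W)\ge\mathcal Ve^{-o(nk)}$ on which $J\ge(3n)^{-|\mathcal S|}$.*

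*Proof sketch.* Give a fraction $\alpha$ of the rows a Hadamard-like pattern of values $\pm\rho$. Perturb both factors as much as the label range allows. Then fit the data with $O(k^{2/3})$ further latent coordinates. See Supplement D. ∎

**Theorem 1 (Limit law of possible worlds).** *For every $\epsilon>0$ there are $\gamma>0$ and $k_0$, depending only on $\epsilon$ and $c$, such that the following holds in the sparse regime for all $k\ge k_0$ and all $y\in\mathcal Y^{\mathcal S}$.*

*(a) For every $\tau\ge1/n$, a uniform world in $\mathcal F_\tau(y)$ is $\epsilon$-typical with probability at least $1-e^{-\gamma nk}$.*

*(b) The same holds for a uniform world in $\mathcal F_0(y')$, for a set of labels $y'\in\mathcal Y^{\mathcal S}$ of positive Lebesgue measure with $\|y'-y\|_\infty\le1/n$.*

*Moreover, for $\tau\ge1/n$,*
$$\operatorname{Vol}(\mathcal F_\tau(y))^{1/(nk)}=(1+o(1))\,\frac{\pi\sqrt{2em}\;n}{k\sqrt{\log(n/k)}}.$$

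*Proof sketch.* Compare Lemmas 2 and 3, and use the coarea formula for (b). See Supplement E. ∎

**Corollary 1 (Validity without a $k$-core).** *Let $f$ be drawn as in Theorem 1(a) or (b), with $k\ge\max\{k_0,\epsilon^{-2}\}$. Let $\ell$ be the squared loss and define*
$$\theta(h)=m+n^{-2}\sum_{i,j}(h_{ij}-c)^2.$$
*With probability at least $1-e^{-\gamma nk}$, every $h\in\mathcal Y^{n\times n}$ of rank at most $\epsilon^2k$ satisfies $|\theta(h)-L_{fh}|\le8\epsilon$.*

*Proof.* Let $f$ be $\epsilon$-typical and put $\bar h=h-c\mathbf 1\mathbf 1^\top$. Then
$$L_{fh}-\theta(h)=\big(n^{-2}\|g\|_F^2-m\big)-2n^{-2}\langle g,\bar h\rangle.$$
The first term has absolute value at most $2\epsilon$, because $z^2$ is 2-Lipschitz on $[-1,1]$. The matrix $\bar h$ has Frobenius norm at most $n$ and nuclear norm at most $n\sqrt{\epsilon^2k+1}\le2\epsilon n\sqrt k$. Condition 2 of Definition 4 gives $|\langle g,\bar h\rangle|\le3\epsilon n^2$. ∎

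A different loss does not restore the impossibility result. For any continuous $\ell$ on $\mathcal Y^2$, condition 1 shows that the risk of a constant model $h\equiv a$ concentrates at $\int\ell(a,c+z)\,d\nu(z)$. This covers Bregman divergences whose domain contains $\mathcal Y$ in its interior.

## 5 Related work

The framework and the uniform distribution over possible worlds come from Nickel (2024). Degree and core conditions for completability appear in Singer and Cucuringu (2010) and Király et al. (2015). Those works ask whether a completion is determined, rather than where the volume of all completions lies. Wolpert (1996) showed that a uniform prior on unrestricted functions makes off-sample risk independent of the data. Corollary 1 shows a similar effect under a rank constraint, where the entries are strongly dependent.

Entry distributions of uniform fixed-rank matrices have been studied over finite fields (Sanna, 2024; Chan and Xiong, 2024). Over the reals, volumes of sets of singular matrices are known in the Frobenius sphere (see, e.g., Lerario, 2014), where rotation invariance is available. I know of no earlier limit law or sharp volume estimate for low-rank matrices in the cube. Kozma et al. (2024) is related in spirit: a uniform random bounded metric space avoids nearly all of the lower half of its permitted distances.

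Several techniques are borrowed. The factor $\sqrt{\log(n/k)}$ is familiar from volume bounds for intersections of slabs (Carl and Pajor, 1988; Gluskin, 1989), and my use of the Šidák–Khatri inequality follows Gluskin. Conditioning on a noisy observation is a form of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). The martingale is that of Bass (1983), in the multidimensional form of Backhoff-Veraguas et al. (2020). Martingales in convex bodies are compared with Brownian motion by Eldan and Lehec (2014), Bizeul and Klartag (2025), and Paouris and Pathak (2026). Approximating the identity with nearly orthogonal vectors is standard (Alon, 2009). The new ingredient is the ellipsoid covering behind Lemma 1, which retains both the sharp constant and the cost of individual entries.

## 6 Discussion

With bounded labels, the $k$-core is no longer necessary for test validity. In the sparse regime, the probability that Nickel's lemma sets to zero is exponentially close to one.

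This does not rehabilitate the usual test error. The construction in Supplement D.2 gives a matrix of rank $O(k^{2/3})$ that matches every label and equals $c+o(1)$ elsewhere. As a model, it has zero error on the data but true risk $m+o(1)$. As a possible world, it gives the model $h\equiv c$ risk $o(1)$, while typical worlds give that model risk $m+o(1)$. So empirical risk can still mislead, and no estimate for $h\equiv c$ is accurate in *all* possible worlds.

The validity in Corollary 1 comes entirely from the distribution over worlds. An impossibility theorem for bounded labels that covers this regime must therefore restrict the estimator, change that distribution, or strengthen the notion of validity.

## Supplement A. Notation and standard tools

For a set, $|E|$ is its Lebesgue measure or cardinality, and for a vector, $|x|$ is its Euclidean norm. The norm $\|\cdot\|_\infty$ is entrywise. In the proofs, $\eta\in(0,1/20)$ is fixed, $k$ is large in terms of $\eta$ and $c$, and $\eta$ is sent to zero last. Constants in $O(\cdot)$ do not depend on $\eta$. In the sparse regime,
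$$k^2\log n,\quad nk^{2/3}\log n,\quad dn\log n\quad\text{are all }o(nk),\qquad\text{and}\qquad\lambda\ge\tfrac12\log n.$$

I use the following published results.

**(T1)** For a centered Gaussian measure $\mu$, a symmetric convex set $E$ and a symmetric slab $E'$, we have $\mu(E\cap E')\ge\mu(E)\mu(E')$ (Khatri, 1967; Šidák, 1967).

**(T2)** Let $p$ be a compactly supported density and $\phi$ the standard Gaussian density. There is a convex function $\Phi$ whose gradient pushes $\phi$ to $p$ (Brenier, 1991). The absolutely continuous part $D^2\Phi$ of its Hessian satisfies $\phi=p(\nabla\Phi)\det D^2\Phi$ almost everywhere (McCann, 1997).

**(T3)** On an enlarged probability space, a continuous real martingale can be written as $N_t=N_0+\widetilde B_{[N]_t}$, where $\widetilde B$ is a Brownian motion (Dambis–Dubins–Schwarz; see Revuz and Yor, 1999).

**(T4)** For each odd prime $q$ there is $C\in\{0,\pm1\}^{(q+1)\times(q+1)}$ with $CC^\top=qI$ (Paley, 1933). For large $x$, the interval $[x-x^{2/3},x]$ contains a prime (Ingham, 1937).

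**Derivation of (1).** A tangent vector has the form $\dot UV^\top+U\dot V^\top$ with $\dot V=\binom0{\dot V'}$. Let $\Pi$ project onto the orthogonal complement of the column space of $V$. Splitting each row by $\Pi$ makes the differential block triangular.

The block $\dot U\mapsto\dot UV^\top$ has Jacobian $\det(V^\top V)^{n/2}$. The lower right block of $\Pi$ is $(I+V'V'^\top)^{-1}$, whose determinant is $\det(V^\top V)^{-1}$. So the block $\dot V'\mapsto U\dot V^\top\Pi$ has Jacobian $\det(U^\top U)^{(n-k)/2}\det(V^\top V)^{-k/2}$. Multiplying gives (1), because $\operatorname{pdet}(f)^2=\det(U^\top U)\det(V^\top V)$.

## Supplement B. Proof of Lemma 1 (Cost of large entries)

Fix $V=\binom{I_k}{V'}$ with entries in $[-1,1]$ and rows $v_1,\dots,v_n$. The feasible rows of $U$ form the polytope
$$P=\{x\in\mathbb R^k:Vx\in\mathcal Y^n\}\subseteq\mathcal Y^k.$$
Call $j$ *ordinary* if $v_j^\top(V^\top V)^{-1}v_j\le k/(\eta n)$. These quantities sum to $k$, so at most $\eta n$ indices are not ordinary.

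**Proposition 1 (Covering by few ellipsoids).** *Let $X$ be uniform on a Borel set $A\subseteq P$ with $|A|>0$, and put*
$$b_j=\exp\mathbb E\log\varphi(\langle X,v_j\rangle-c)\in[\tfrac1{20},1].$$
*Let $\beta_j=\min\{1,e^{21\eta}b_j\}$ for ordinary $j$ and $\beta_j=1$ otherwise. There is a list of at most $M=(n/k)^{1-\eta/2}$ positive definite matrices $Q$, each satisfying*
$$\operatorname{tr}Q\le n^3,\qquad\sqrt{\det Q}\ge e^{-6\eta k}(2\pi e)^{-k/2}|A|,\tag{2}$$
*such that for every $j$ some $Q$ in the list satisfies*
$$v_j^\top Qv_j\le u_j:=\frac{\beta_j^2}{2(1-\eta)\lambda}.\tag{3}$$

*Proof.* **Step 1: move the mean toward an end of the label range.** Put
$$W=\frac{\eta}{|c|+1}\sqrt{\frac kn}\,(V^\top V)^{1/2},$$
so that $|Wx|\le\eta\sqrt k$ on $P$. Let $\Theta=WX+\xi$, where $\xi$ is an independent standard Gaussian vector. Given $\Theta=\vartheta$, the vector $X$ has density
$$p_\vartheta(x)\propto\mathbf 1_A(x)\exp\big(\langle\vartheta,Wx\rangle-|Wx|^2/2\big).$$
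If $|\vartheta|\le2\sqrt k$, the exponent varies by at most $5\eta k$ on $A$, and hence
$$\sup p_\vartheta\le e^{5\eta k}/|A|.\tag{4}$$
Thus $\Theta$ satisfies (4) with probability $1-o(1)$.

Let $\bar x_\vartheta$ be the mean of $p_\vartheta$. I claim that for each $j$, with probability bounded below in terms of $\eta$ and $c$, the point $\vartheta=\Theta$ satisfies
$$1-|\langle\bar x_\vartheta,v_j\rangle-c|\le\beta_j.\tag{5}$$
This is trivial if $\beta_j=1$, so let $j$ be ordinary. Markov's inequality for the nonnegative variable $3+\log\varphi$ gives
$$\mathbb P\big(\varphi(\langle X,v_j\rangle-c)\le e^\eta b_j\big)\ge\frac{\eta}{3+\eta}\ge\frac\eta4.$$
Put $l=1-e^\eta b_j$. For one choice of sign, the function $z(x)=\pm(\langle x,v_j\rangle-c)$ then has $\mathbb P(z(X)\ge l)\ge\eta/8$. Let $E$ be the set of $\vartheta$ for which $p_\vartheta$ gives $\{z\ge l\}$ mass at least $\eta/16$. Averaging shows that $\mathbb P(\Theta\in E)\ge\eta/16$.

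Set $t=\eta^{-1}\log(16/\eta)$ and $a=\pm tW^{-1}v_j$, with the same sign as in $z$. Then $p_{\vartheta+a}\propto e^{tz}p_\vartheta$. For $\vartheta\in E$, convexity of the logarithmic moment generating function gives
$$\int z\,p_{\vartheta+a}\ge\frac1t\log\int e^{tz}p_\vartheta\ge l-\eta.$$
Since $b_j\ge1/20$, we have $1-l+\eta=e^\eta b_j+\eta\le e^{21\eta}b_j$. So every point of $E+a$ satisfies (5).

Applying Cauchy–Schwarz to the likelihood ratio of a Gaussian shift gives
$$\mathbb P(\Theta\in E+a)\ge\mathbb P(\Theta\in E)^2e^{-|a|^2}.$$
As $j$ is ordinary, $|a|^2\le t^2(|c|+1)^2/\eta^3$. This proves the claim.

Now draw $\lceil\log^2n\rceil$ independent copies of $\Theta$ and keep those satisfying (4). By a union bound, some outcome retains for each $j$ a point satisfying (5). Fix such an outcome.

**Step 2: a quadratic variation with large determinant.** Fix a retained point $\vartheta$ and apply (T2) to $p_\vartheta$. For a standard Brownian motion $B$ in $\mathbb R^k$, define
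$$X_t=\mathbb E[\nabla\Phi(B_1)\mid B_t],\qquad0\le t\le1.$$
This is a continuous martingale in the convex set $P$, with $X_0=\bar x_\vartheta$. By Itô's formula, $dX_t=H_t\,dB_t$ for $t<1$. Here $H_t$ is the Hessian at $B_t$ of $\Phi$ convolved with $N(0,(1-t)I)$.

The singular part of the Hessian of a convex function is positive semidefinite, so $H_t\succeq\mathbb E[D^2\Phi(B_1)\mid B_t]$. Concavity of $\log\det$, (T2) and (4) give
$$\log\det H_t\ge\log|A|-5\eta k-\frac k2\log2\pi-\frac{|B_t|^2+(1-t)k}2.$$
Let $Q=\int_0^1H_t^2\,dt$. Using concavity again,
$$\tfrac12\log\det Q\ge\log|A|-5\eta k-\frac k2\log2\pi-\frac k4-\frac12\int_0^1|B_t|^2dt.$$
The last integral is a sum of $k$ independent, identically distributed subexponential variables of mean $1/2$. It exceeds $(1/2+2\eta)k$ with probability exponentially small in $k$. Also $\mathbb E\operatorname{tr}Q=\mathbb E|X_1-X_0|^2\le k$, because $P\subseteq\mathcal Y^k$. Since $\log n\le k^{1/4}$, it follows that (2) fails with probability $o(1/n)$.

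**Step 3: each $v_j$ is covered often enough.** Suppose that $\vartheta$ satisfies (5) for $j$. The martingale $N_t=\langle X_t,v_j\rangle-c$ stays in $[-1,1]$ and has $[N]_1=v_j^\top Qv_j$. In (T3), the event $[N]_1\ge u_j$ therefore forces $|N_0+\widetilde B_{u_j}|\le1$. Hence
$$\mathbb P(v_j^\top Qv_j<u_j)\ge\mathbb P(\widetilde B_{u_j}>\beta_j)\ge\frac{e^{-(1-\eta)\lambda}}{5\sqrt\lambda}.$$
This exceeds $1/n$, so (2) and (3) hold together with at least half this probability.

For each retained $\vartheta$, draw $\lceil20\sqrt\lambda\,e^{(1-\eta)\lambda}\log n\rceil$ independent copies of $Q$ and keep those satisfying (2). Each $j$ is missed with probability at most $n^{-2}$, so some outcome covers all $j$. The total number of matrices is at most $M$, because $\lambda\ge\frac12\log n$. ∎

*Proof of Lemma 1.* Define
$$\psi(x)=-\frac1n\sum_j\log\varphi(\langle x,v_j\rangle-c)\in[0,3),\qquad I(V)=\int_Pe^{k\psi(x)}dx.$$
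The integral over $U$ factors over rows, so we must bound $\int I(V)^n\,dV'$.

Suppose $I(V)>0$. Split $P$ into the $3k$ sets on which $\lfloor k\psi\rfloor$ is constant, and let $A$ be the one contributing most to $I(V)$. With $b_j$ as in Proposition 1,
$$I(V)\le3ek\,|A|\prod_{j=1}^nb_j^{-k/n}.\tag{6}$$

Apply Proposition 1 to $A$. Round the entries of each $Q$ to multiples of $n^{-4}$ and add $kn^{-4}I$. The result $Q'$ satisfies $Q\preceq Q'\preceq Q+2kn^{-4}I$. Since $|v_j|^2\le k$, each $v_j$ lies in an ellipsoid
$$E_j=\{v:v^\top Q'v\le u_j'\},$$
where $u_j'$ is a positive multiple of $1/n$ and $u_j'\le u_j+2/n\le e^\eta u_j\le1$. The unit ball in $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So (2) and (3) give
$$|E_j|\le e^{O(\eta k)}(w\beta_j)^k/|A|.$$

The matrix $V'$ lies in the product $\mathcal E=\prod_{j>k}E_j$. We have $\prod_{j>k}\beta_j\le e^{O(\eta n)}\prod_{j\le n}b_j$, since at most $\eta n$ indices are not ordinary and every $b_j\ge1/20$. Also $(|A|/w^k)^k\le(2/w)^{k^2}=e^{o(nk)}$. Together with (6), this yields
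$$I(V)^n\,|\mathcal E|\le w^{nk}e^{O(\eta nk)}.\tag{7}$$

As $V$ varies, the number of possible products $\mathcal E$ is at most $(5n^7)^{k^2M}(Mn)^n$. This is $e^{o(nk)}$, because
$$k^2M\log n=nk\,(n/k)^{-\eta/2}\log n=o(nk).$$
By (7), we have pointwise $I(V)^n\le w^{nk}e^{O(\eta nk)}\sum_{\mathcal E}\mathbf 1_{\mathcal E}(V')/|\mathcal E|$. Integrate over $V'$ and let $\eta\to0$. ∎

## Supplement C. Proof of Lemma 2 (Atypical worlds are rare)

**A scalar inequality.** On $[-1,1]$ define the continuous even function
$$\Gamma(z)=-\log\varphi(z)-\frac{z^2}{2m}.$$
We have $\Gamma(0)=0$, and $\Gamma(\rho)=0$ by the definition of $\rho$. For $0<z<0.95$,
$$\Gamma'(z)=\frac{(z-\rho)(z-(1-\rho))}{m(1-z)}.$$
So $\Gamma$ increases up to $1-\rho$, decreases up to $\rho$, and then increases up to $0.95$. On $[0.95,1]$ we have $\Gamma\ge\log20-1/(2m)>0$. Thus $\Gamma\ge0$, and its zeros are exactly $0$ and $\pm\rho$.

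**The determinant.** Let $f\in\mathbb A$ have rank $k$. Then $g$ has rank at most $k+1$. Write its leading singular values as $\sigma t_1\ge\dots\ge\sigma t_{k+1}$, and define
$$\Lambda=\frac1k\Big(\sum_{i<k}(t_i-1)^2+t_k^2+t_{k+1}^2\Big),\qquad\Delta(f)=\frac1{n^2}\sum_{i,j}\Gamma(g_{ij})+\frac\Lambda2.$$
Both $\Psi$ and $\Delta$ are nonnegative and bounded by absolute constants. We have
$$\log t\le t-1=\frac{t^2-1}2-\frac{(t-1)^2}2\qquad\text{and}\qquad\sum_it_i^2=\frac{k\|g\|_F^2}{mn^2}.$$
Therefore
$$\sum_{i<k}\log t_i\le k\big(\Psi(f)-\Delta(f)-\tfrac12\big)+\tfrac12.$$
Since $f-g$ has rank at most one, the $(i+1)$-st singular value of $f$ is at most $\sigma t_i$. The first is at most $(|c|+1)n$. It follows that
$$\operatorname{pdet}(f)^{n-k}\le(\sigma/\sqrt e)^{nk}\,e^{nk(\Psi(f)-\Delta(f))+o(nk)}.$$

Choose $k$ columns of $f$ that span the largest volume. By Cramer's rule, every other column is a combination of these with coefficients in $[-1,1]$. So at most $2^n$ column permutations of the chart $\mathcal C$ cover all rank-$k$ worlds. Worlds of lower rank have volume zero. By (1) and Lemma 1,
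$$\int_{\mathbb A}e^{nk\Delta(f)}\,d\operatorname{Vol}\le\mathcal Ve^{o(nk)}.\tag{8}$$
This proves the first assertion.

**Small $\Delta$ implies typicality.** Consider any sequence of worlds with $k\to\infty$ and $\Delta\to0$. Replace the first $k-1$ singular values of $g$ by $\sigma$ and the others by zero, and call the result $g'$. Then
$$\|g-g'\|_F^2=mn^2\Lambda=o(n^2),\qquad\|g'\|_{\rm op}=\sigma\le n/\sqrt k,\qquad\|g'\|_F^2=(m+o(1))n^2.$$
This gives condition 2 of Definition 4. It also shows that the entries of $g$ have mean $o(1)$ and second moment $m+o(1)$.

Any weak limit of their empirical distributions integrates $\Gamma$ to zero, so it is supported on $\{0,\pm\rho\}$. The two moments identify it as $\nu$, which gives condition 1.

Hence, for each $\epsilon$ there is $\gamma>0$ such that, for large $k$, every rank-$k$ world with $\Delta<3\gamma$ is $\epsilon$-typical. By (8), the other worlds have volume at most $\mathcal Ve^{-3\gamma nk+o(nk)}$. ∎

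## Supplement D. Proof of Lemma 3 (Sparse data remove little volume)

Let $k_1=\lceil k^{2/3}\rceil$. By (T4), choose an odd prime $q$ such that $r=q+1$ satisfies $r\le k-2k_1-1$ and $k-r=O(k^{2/3})$. The first $r$ latent coordinates will supply the volume, and the others will fit the data.

### D.1 The main coordinates

Call the first $\lfloor\alpha n\rfloor$ rows *active*. Divide the active rows as evenly as possible into $r$ types, and do the same for all columns. Each type has at least $k/3$ members, since $n\ge k^2$.

Let $C$ be the matrix from (T4). Define
$$\bar u_i=q^{1/4}e_t\ \text{ for an active row of type }t,\qquad\bar v_j=\rho q^{-1/4}Ce_t\ \text{ for a column of type }t,$$
and $\bar u_i=0$ for the other rows. All these vectors have norm at most $q^{1/4}$, and $|\langle\bar u_i,\bar v_j\rangle|\le\rho$.

Let $s=(2r\lambda)^{-1/4}$. Draw $\zeta_1,\dots,\zeta_n$ independently and uniformly from
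$$K_1=\{\zeta\in\mathbb R^r:|\zeta|\le s\sqrt r,\ |\langle\bar u_i,\zeta\rangle|\le\eta\text{ for all }i\}.$$
Given these, draw $\xi_1,\dots,\xi_n$ independently and uniformly from
$$K_2=\{\xi\in\mathbb R^r:|\xi|\le s\sqrt r,\ |\langle\xi,\bar v_j\rangle|\le\eta,\ |\langle\xi,\zeta_j\rangle|\le1\text{ for all }j\}.$$
Put $a_i=1-\rho-3\eta$ for active rows and $a_i=1-3\eta$ otherwise. Let $U_0$ have rows $\bar u_i+a_i\xi_i$, and let $V_0$ have rows $\bar v_j+\zeta_j$. Expanding the inner products gives
$$\|U_0V_0^\top\|_\infty\le1-\eta.\tag{9}$$

**Sizes of $K_1$ and $K_2$.** Under $N(0,s^2I_r)$, the ball of radius $s\sqrt r$ has probability at least $1/2$. Each set has $r$ distinct slabs with bound $\eta$. Each of these has probability $1-o(1)$, since the relevant standard deviation is at most $(2\lambda)^{-1/4}$.

The variable $\langle\xi,\zeta_j\rangle$ has variance at most $1/(2\lambda)$. So each of the remaining $n$ slabs has probability at least
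$$1-\frac{e^{-\lambda}}{\sqrt\lambda}=1-\frac{k}{n\sqrt\lambda}.$$
By (T1), both sets have Gaussian measure at least $e^{-o(k)}$, uniformly in the $\zeta_j$.

The ball $\{|x|^2\le(1-\eta)rs^2\}$ has measure exponentially small in $k$. Outside it, the Gaussian density is at most $(2\pi es^2)^{-r/2}e^{\eta r/2}$. Hence
$$|K_1|,\,|K_2|\ge(2\pi es^2)^{r/2}e^{-\eta k}\ge w^{k/2}e^{-\eta k}.\tag{10}$$

**Singular values.** Average the $\zeta_j$ within each type to form an $r\times r$ matrix. The $\zeta_j$ are independent and centered, so this matrix has expected squared Frobenius norm at most $3r^2s^2/k=o(\sqrt q)$. The same holds for the $\xi_i$ on active rows, conditionally on the $\zeta_j$.

Let $\mathcal G_0$ be the set of outcomes $(U_0,V_0)$ for which both averaged matrices have Frobenius norm at most $\eta q^{1/4}$. It has probability at least $1/2$.

The unperturbed matrices of types have all singular values equal to $q^{1/4}$ and $\rho q^{1/4}$, respectively. Dropping rows, or replacing rows by their type averages, can only decrease a Gram matrix. On $\mathcal G_0$, therefore,
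$$\sigma_{\min}(U_0)\ge e^{-O(\eta)}\sqrt{\alpha n/r}\;q^{1/4},\qquad\sigma_{\min}(V_0)\ge e^{-O(\eta)}\rho\sqrt{n/r}\;q^{1/4}.\tag{11}$$
The product of these bounds is at least $\sigma e^{-O(\eta)}$, because $\alpha\rho^2=m$.

Finally, (10) bounds the joint density of $(U_0,V_0)$ from above. Since $\alpha\log(1-\rho)=-1/2$, we obtain
$$|\mathcal G_0|\ge\tfrac12\,w^{nk}e^{-2\eta nk}\prod_ia_i^r\ge(w/\sqrt e)^{nk}e^{-O(\eta nk)}.\tag{12}$$

### D.2 Fitting the data

Repeatedly delete a node of degree at most $d$ from $\mathcal S$, and assign its remaining edges to it. Each node receives at most $d$ edges, so $|\mathcal S|\le2dn$. View $\omega\in\mathbb R^{\mathcal S}$ as a matrix that vanishes off $\mathcal S$. Split it as $\omega=\omega_{\rm row}+\omega_{\rm col}$ according to which endpoint received each edge.

Choose $Z\in\mathbb R^{n\times k_1}$ with unit rows whose pairwise inner products are at most $3\sqrt{\log n/k_1}$ in absolute value. Normalized random sign vectors have this property by Hoeffding's inequality. Define
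$$R(\omega)=\omega_{\rm row}ZZ^\top+ZZ^\top\omega_{\rm col}.$$
Each row of $\omega_{\rm row}$ and each column of $\omega_{\rm col}$ has at most $d$ nonzero entries, so
$$\|R(\omega)-\omega\|_\infty\le6d\sqrt{\log n/k_1}\,\|\omega\|_\infty\le6k^{-1/12}\|\omega\|_\infty.\tag{13}$$
Thus $\omega\mapsto R(\omega)|_{\mathcal S}$ is invertible. Any target values in $[-2,2]$ are attained with $\|\omega\|_\infty\le3$, and then $R(\omega)=o(1)$ off $\mathcal S$.

For $(U_0,V_0)\in\mathcal G_0$, form the $n\times k$ matrices
$$U=[\,U_0,\ \mathbf 1,\ \omega_{\rm row}Z,\ Z,\ 0\,],\qquad V=[\,V_0,\ c\mathbf 1,\ Z,\ \omega_{\rm col}^\top Z,\ 0\,].$$
Their product is $UV^\top=U_0V_0^\top+c\mathbf 1\mathbf 1^\top+R(\omega)$. Choose $\omega$ so that this equals $c+(1-\frac1{2n})(y_{ij}-c)$ on $\mathcal S$. Off $\mathcal S$, (9) and (13) keep all entries within $1-\eta/2$ of $c$.

### D.3 Perturbation and change of variables

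Add independent uniform noise from $[-n^{-3},n^{-3}]$ to all entries in the last $k-r$ columns of $U$ and $V$. Each entry of the product changes by $O(k(d+|c|)n^{-3})\le1/(2n)$. So the product lies in $\mathcal F_{1/n}(y)$.

Condition on all columns of $U$ but one perturbed column, and take a unit vector orthogonal to them. Its inner product with the remaining column has density at most $n^{7/2}/2$. That column is therefore within $n^{-6}$ of the span of the others with probability at most $n^{-5/2}$. The same holds for $V$.

Let $\mathcal G$ be the set of resulting pairs $(U,V)$ in which no perturbed column is this close. By a union bound, Fubini's theorem and (12),
$$|\mathcal G|\ge\tfrac12(2n^{-3})^{2n(k-r)}|\mathcal G_0|\ge(w/\sqrt e)^{nk}e^{-O(\eta nk)}.\tag{14}$$
On $\mathcal G$, Gram–Schmidt orthogonalization and (11) give
$$\operatorname{pdet}(UV^\top)\ge(\sigma e^{-O(\eta)})^rn^{-12(k-r)}\ge\sigma^ke^{-O(\eta k)}.\tag{15}$$

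All singular values of $U$ and $V$ lie in $[n^{-10},n^2]$. The upper bound follows from the sizes of the entries. For the lower bound, split a unit vector as $x=(x_0,x_1)\in\mathbb R^r\times\mathbb R^{k-r}$. Then $|Ux|\ge n^{-7}|x_1|$ and $|Ux|\ge|x_0|-n^2|x_1|$. Use the first inequality if $|x_1|\ge n^{-3}$ and the second otherwise. The argument for $V$ is identical.

Let $\mathcal W=\{UV^\top:(U,V)\in\mathcal G\}$. Outside a null set, the top $k\times k$ block $G$ of $V$ is invertible, and we can write
$$U=\widehat UG^{-\top},\qquad V=\tbinom{I_k}{V'}G,\qquad dU\,dV=d\widehat U\,dV'\,\frac{dG}{|\det G|^k}.$$
The last factor is Haar measure on $GL_k(\mathbb R)$.

Two pairs in $\mathcal G$ with the same product differ by an element of $GL_k(\mathbb R)$ that, like its inverse, has norm at most $n^{12}$. These elements have Haar measure at most $(2n^{24})^{k^2}=e^{o(nk)}$. Hence $\mathcal W$ has measure at least $|\mathcal G|e^{-o(nk)}$ in the coordinates $(\widehat U,V')$. By (1), (14) and (15),
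$$\operatorname{Vol}(\mathcal W)\ge\mathcal Ve^{-O(\eta nk)}.$$

### D.4 The Jacobian

Fix $(U,V)\in\mathcal G$ and any $\omega\in\mathbb R^{\mathcal S}$. Move the third block of $U$ in direction $\omega_{\rm row}Z$ and the fourth block of $V$ in direction $\omega_{\rm col}^\top Z$. The resulting tangent vector $T(\omega)$ differs from $R(\omega)$ entrywise by at most $2d\sqrt k\,n^{-3}\|\omega\|_\infty$. By (13),
$$\|T(\omega)-\omega\|_\infty\le\tfrac12\|\omega\|_\infty.$$
Thus every $b\in\mathbb R^{\mathcal S}$ is the restriction of a tangent vector of Frobenius norm at most $3n|b|$. All $|\mathcal S|$ singular values of the projection are at least $1/(3n)$, so $J\ge(3n)^{-|\mathcal S|}$. Letting $\eta\to0$ completes the proof. ∎

## Supplement E. Proof of Theorem 1 (Limit law of possible worlds)

For $\tau\ge1/n$ we have $\mathcal W\subseteq\mathcal F_\tau(y)\subseteq\mathbb A$. Lemmas 2 and 3 give $\operatorname{Vol}(\mathcal F_\tau(y))=\mathcal Ve^{o(nk)}$, which is the volume formula. They also bound the probability of an atypical world by $e^{-2\gamma nk+o(nk)}$. This proves (a).

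For (b), assume that $\mathcal S$ is nonempty, since otherwise (a) applies. Let $\Omega$ be the box of labels $y'\in\mathcal Y^{\mathcal S}$ within $1/n$ of $y$. Let $N(y')$ be the $(D-|\mathcal S|)$-dimensional measure of the rank-$k$ worlds in $\mathcal F_0(y')$, and let $N_{\rm bad}(y')$ be that of the atypical ones among them. The coarea formula (Federer, 1969) and $J\le1$ give
$$\int_\Omega N\ge\int_{\mathcal W}J\,d\operatorname{Vol}\ge\mathcal Ve^{-o(nk)},\qquad\int_\Omega N_{\rm bad}\le\mathcal Ve^{-2\gamma nk}.$$
So, for large $k$, the strict inequality $N_{\rm bad}<e^{-\gamma nk}N$ holds on a set of positive measure. In particular, $N>0$ there.

Almost every fiber of a semialgebraic map from a set of dimension $D'$ to $\mathbb R^{\mathcal S}$ is empty or has dimension at most $D'-|\mathcal S|$ (Bochnak et al., 1998). Apply this to $\mathbb A$ and to its matrices of rank below $k$. For almost every $y'$ in the set just found, $\mathcal F_0(y')$ then has dimension exactly $D-|\mathcal S|$, and its worlds of lower rank form a null set. The probability of an atypical world is therefore $N_{\rm bad}(y')/N(y')<e^{-\gamma nk}$. ∎

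## Supplement F. Limitations

The results are asymptotic, and the error terms in the proof decay only as powers of $1/\log(n/k)$. They make no numerical prediction for a dataset of the size of MovieLens 100k. They concern square systems, and the limit law may change with the aspect ratio. Exact matching is established for a positive-measure set of labels near any given labels, rather than for all labels. Finally, Corollary 1 concerns the risk over the whole system. It does not cover the risk of an individual user, or models whose rank is comparable to $k$.
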